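# The disturbance cost of learning mixed quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many copies of a quantum state must be damaged in order to learn it? We settle this question for mixed states and arbitrary adaptive single-copy instruments. For rank $r\ge2$ in dimension $d$, the least cumulative entanglement infidelity compatible with estimation infidelity $\varepsilon$ is $\Theta(r^3/\varepsilon+dr^2\log(1/\varepsilon))$, and it is attained with the optimal number of copies. The logarithmic term is the price of finding the support. Logarithmic cost persists even when no two systems are in the same state: an arbitrary stream of quantum data from an unknown $r$-dimensional subspace can be compressed on arrival, losing $O(dr^2\log T)$ of the first $T$ systems. This too is optimal.

## I. Introduction

Tomography is usually priced in copies. Lumbreras, Terekhov and Tomamichel [1] proposed a different currency. Their learner inspects the copies one at a time, passes each of them on to a user, and pays for the total damage done. They showed that a pure qubit can be learned at nearly the optimal rate from $T$ copies at a cost of only $O(\log^2T)$.

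The systems that one most wants to protect, however, are not in a pure state. A register that carries a secret key, half of an entangled pair or an encoded message is mixed, and its value lies in its correlations with other systems. A learner who destroys a pure copy can replace it with a good estimate. Lost correlations cannot be replaced.

A small example suggests that something can still be learned cheaply. Suppose that data are encoded in the span of $|0\rangle$ and $|1\rangle+z|2\rangle$, where $z$ is unknown and $|z|\le\zeta\ll1$. Divert each system with the effect
$$W=\zeta^2\big(|0\rangle\langle0|+|1\rangle\langle1|\big)+|2\rangle\langle2|.$$
Diversion has probability $O(\zeta^2)$, and the systems that stay are almost untouched. In a diverted system the second basis vector becomes $\zeta|1\rangle+z|2\rangle$, so the unknown tilt is magnified to order one. For maximally mixed data, a constant number of diverted systems halves the uncertainty in $z$. There is no such magnification for the ratio of two eigenvalues, which a diagonal filter merely multiplies by a known number. We are led to ask:

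*Which features of a mixed state can be learned almost for free, and what is the price of the others?*

Several lines of work bear on this question. The pure-state result of [1] was extended to dimension $d$ with regret $O(d^3\log^2T)$ [2], and the optimal dependence on $d$ in that two-outcome model has since been reported to be quadratic [3]. For one unknown phase, Yuan and Shi [4] bound the Fisher information of a round by its regret, and show that decoherence turns logarithmic regret into square-root regret.

Gentle tomography [5, 6] applies to mixed states, but obtains small total disturbance by operating coherently on many copies. Locally gentle measurements [7] move every input by at most $\alpha$, and the number of copies then grows as $1/\alpha^2$. Our learner has no quantum memory, and has to be gentle only in total and only on the state actually present.

Formally, at step $t$ the learner applies an instrument with Kraus operators $K_{t,y}$ to a system in the state $\rho_t$. We charge the entanglement infidelity [8],
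$$\mathrm{Disturbance}(T):=\sum_{t=1}^T\Big(1-\sum_y|\mathrm{Tr}(K_{t,y}\rho_t)|^2\Big).\tag{1}$$
Each term is the expected infidelity between a purification of $\rho_t$ and the state it collapses to. For pure states, (1) equals both notions of disturbance in [1]. For mixed states it dominates them, by monotonicity of the fidelity.

**Challenges.** Single-copy tomography of a rank-$r$ state to infidelity $\varepsilon$ needs $\Omega(dr^2/\varepsilon)$ copies [9]. The adaptive algorithms of [10, 11] attain this up to logarithms and consume every copy. Lower bounds on copies do not bound (1), because the learner may spread very weak measurements over arbitrarily many copies and follow them with corrections.

- **Question 1.** *What is the least disturbance with which a rank-$r$ state can be learned? Does reaching it require extra copies?*

Quantum data also rarely consist of identical copies. What successive systems share may be no more than a code space.

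- **Question 2.** *Does logarithmic regret survive when the systems carry arbitrary, possibly entangled, data?*

## II. Main results

Our first theorem answers Question 1 up to universal constants.

**Theorem 1** (informal). *Let $2\le r\le d$, and let $\varepsilon$ be below a universal constant. The least worst-case expected disturbance with which states of rank at most $r$ can be learned to infidelity $\varepsilon$ is*
$$\Theta\Big(\frac{r^3}{\varepsilon}+dr^2\log\frac1\varepsilon\Big).$$
*The upper bound uses $O(dr^2/\varepsilon)$ copies. The lower bound holds for every adaptive single-copy policy and any number of copies.*

At high precision, the fraction of its copies that sample-optimal tomography has to damage is therefore $\Theta(r/d)$. The formal statements are Theorems 10 and 16. The algorithm has two stages.

1. **Finding the support.** We keep a matrix $A$ that approximates $\rho+\delta I$ within a constant factor in the operator order, and divert copies with an effect proportional to $\delta A^{-1}$. About $dr^2$ diverted copies suffice to halve $\delta$, whatever the spectrum of $\rho$.
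2. **Learning inside the support.** We measure $O(r^3/\varepsilon)$ copies destructively in the leading eigenspace of $A$.

Filtering to concentrate information is an idea from postselected metrology [12], and repeatedly halving a ridge parameter is used in spectral sparsification [13]. The second stage follows the Bures $\chi^2$ approach of [11].

For Question 2, the learner tries at every step to project the incoming system onto an $r$-dimensional subspace of its choice. The regret is the expected number of failures in excess of $L^*$, the expected number for the best fixed subspace.

**Theorem 2** (informal). *For every stream of $T$ systems with $L^*\le L$, an algorithm that knows $L$ achieves*
$$\mathbb E[\mathrm{Regret}(T)]=O\Big(dr^2\log(dT)+\sqrt{L\,dr^2\log(dT)}\Big).$$
*For $r\le d/2$ and $T\ge d^4$, the first term is optimal and the second is optimal up to a factor $\sqrt{\log T}$.*

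See Theorems 7 and 17. When the data lie in an unknown subspace we have $L^*=0$, and the disturbance is also $O(dr^2\log(dT))$. This covers, for example, the consecutive blocks of a *single* uniform matrix product state of bond dimension $\chi$, with $r=\chi^2$.

The algorithm is mirror descent on the filter. It combines the matrix entropy of online principal component analysis [14] with the log-determinant used in its bandit version [15, 16]. Small-loss bounds from a logarithmic barrier appear in [17], and a related hybrid regularizer appears in [18]. Here the two regularizers absorb different blocks of the measurement noise, which reduces the variance from $d^2$ to $dr$.

Ref. [1] asked what weak measurements can achieve and how much adaptivity is needed. For mixed states, weak measurements cannot remove the logarithm, and adaptivity is indispensable.

**Theorem 3** (informal). *For $2\le r\le d/2$, finding a rank-$r$ projector that captures all but $\varepsilon$ of a rank-$r$ state costs disturbance $\Theta(dr^2\log(1/\varepsilon))$. With $R$ rounds of adaptivity it costs $\Omega\big(dr^2R(\varepsilon^{-1/(4R)}-1)\big)$.*

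See Corollary 11 and Theorem 14. All our disturbance lower bounds come from one inequality, Theorem 13. Let $\rho$ be an equal mixture of a known pure state and a random state with an $s$-dimensional purifying system. Then the outcomes of any policy carry at most $32/s$ nats about $\rho$ per unit of disturbance. Taking $s=r-1$ gives the logarithmic term of Theorem 1, and taking $s\approx r/\varepsilon$ in dimension $r$ gives the other term.

Fisher information has recently been used to bound the number of copies [9, 19], and we share with [19] the final passage through mutual information and Fano's inequality. These arguments rest on a uniform bound per copy. There is no uniform bound per unit of disturbance, as the opening example shows when $\zeta\to0$. We instead bound the growth of a log-determinant of the *posterior* Fisher information.

### A. Outlook and open problems

Our lower bounds require classical memory, since collective measurements can make the disturbance vanish at fixed accuracy [5]. We do not know the cost for instruments acting on a bounded number of copies. Other open problems are to refine Theorem 1 for a given spectrum, to close the gap of $\sqrt{\log T}$ in Theorem 2, and to replace $d$ and $r$ by polynomials in the number of qubits for structured codes.

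## III. The model

### A. Notation

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. A scalar added to a matrix stands for that multiple of $I$, and logarithms are natural. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\|\rho-\sigma\|_1\le2\sqrt{1-F(\rho,\sigma)}$. The Bures distance, given by
$$d_B(X,Y)^2=\mathrm{Tr}X+\mathrm{Tr}\,Y-2\|\sqrt X\sqrt Y\|_1,$$
is a metric on positive semidefinite matrices and satisfies $d_B(XX^\dagger,YY^\dagger)\le\|X-Y\|_2$.

### B. Instruments and cumulative disturbance

An instrument is a family of $d\times d$ matrices with $\sum_yK_y^\dagger K_y=I$, where the sum may be an integral. In finite dimension, every measurement followed by an outcome-dependent channel can be refined into this form. The refinement gives the learner more information and leaves (1) unchanged. Weak measurements, ancillas, corrections and re-preparation are thus all included.

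**Definition 4.** A *policy* applies one instrument to each of a bounded number of systems. It chooses the instruments and its final output as functions of the *history*, which consists of a random seed and the earlier outcomes. It has *$R$ rounds* if the systems form $R$ consecutive batches, and the size and instruments of each batch are fixed when that batch starts.

Every policy has $R$ rounds for some $R$. The contribution of one Kraus operator to (1) is a variance:
$$\Delta(K,\rho):=\mathrm{Tr}(K\rho K^\dagger)-|\mathrm{Tr}(K\rho)|^2=\min_{z\in\mathbb C}\mathrm{Tr}\big((K-z)\rho(K-z)^\dagger\big).\tag{2}$$

### C. Streams and regret

In a *stream*, $\rho_t$ is the state of the $t$-th system conditioned on the history, on which it may depend arbitrarily. This allows adaptive adversaries as well as systems entangled with each other and with a reference. Tomography is the case of independent copies of one state $\rho$.

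**Definition 5.** Let $1\le r<d$. In a *rank-$r$ policy*, each instrument has accepting Kraus operators $\sqrt{q_i}P_i$, where $q$ is a probability vector and the $P_i$ are rank-$r$ projectors. Its remaining Kraus operators are arbitrary and count as failures. With $W_t=I-\sum_iq_iP_i$ the failure effect at step $t$, we set
$$\mathrm{Regret}(T):=\sum_{t=1}^T\mathrm{Tr}(W_t\rho_t)-L^*,\qquad L^*:=\min_P\sum_{t=1}^T\mathbb E\,\mathrm{Tr}\big((I-P)\rho_t\big),$$
where the minimum is over rank-$r$ projectors.

An accepted system lies in a known $r$-dimensional subspace, so it has been compressed. For $r=1$ and identical copies this is the regret of [1], for a learner who may extract more than one bit from a failure.

## IV. Algorithm for arbitrary streams

### A. A filtered estimator

Let $0\le W\le I$ and write $I-W=\sum_iq_iP_i$ as a mixture of projectors that commute with $W$. If $\mathrm{Tr}(I-W)=r$, we take them all of rank $r$. This is possible because the vertices of $\{x\in[0,1]^d:\sum_jx_j=r\}$ are $0/1$ vectors.

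The *filter* $W$ is the instrument with Kraus operators $\sqrt{q_i}P_i$ and $\sqrt d\,|u\rangle\langle u|W^{1/2}$, where $u$ ranges over unit vectors with the Haar probability measure. We call an outcome $u$ a *click*. We set $H=(d+1)|u\rangle\langle u|-I$ after a click and $H=0$ otherwise. For $W=I$ this is the estimator of [20].

**Lemma 6.** *Apply the filter $W$ to $\rho$ and let $p=\mathrm{Tr}(W\rho)$. A click has probability $p$, the disturbance is at most $2p$, and*
$$\mathbb E[H]=W^{1/2}\rho W^{1/2},\qquad\mathbb E[H^2]\le2dp\,I,\qquad\|H\|\le d.$$

*Proof.* By convexity, $\sum_iq_i(\mathrm{Tr}P_i\rho)^2\ge(1-p)^2\ge1-2p$, which bounds the disturbance. Put $B=W^{1/2}\rho W^{1/2}$. The outcome $u$ has density $d\langle u|B|u\rangle$, of total mass $p$, and
$$d\int\langle u|B|u\rangle\,|u\rangle\langle u|\,du=\frac{pI+B}{d+1}.$$
This gives $\mathbb E[H]=B$. After a click, $H^2=(d^2-1)|u\rangle\langle u|+I$. Hence $\mathbb E[H^2]=dpI+(d-1)B\le2dpI$. ∎

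### B. Algorithm

The function $f(w)=1/w+\log(1-w)$ is a decreasing bijection from $(0,1)$ to $\mathbb R$.

> **Algorithm 1** (parameter $\eta>0$). For $t=1,2,\dots$:
>
> 1. Set $W_t=f^{-1}\big(\eta\sum_{j<t}G_j+\mu_tI\big)$, where $\mu_t$ is the unique real number for which $\mathrm{Tr}\,W_t=d-r$.
> 2. Apply the filter $W_t$ and obtain $H_t$.
> 3. Set $G_t=W_t^{-1/2}H_tW_t^{-1/2}$.

This is a rank-$r$ policy. It changes its filter only after a click, and it does not need to know $T$.

### C. Regret analysis

**Theorem 7.** *Let $0<\gamma\le1$ and $\eta=\gamma/(32dr)$. On every stream and for every $T$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le\gamma L^*+\frac{64dr^2}{\gamma}\log\frac{dT}{r}+2.$$
*Its expected disturbance is at most $2(L^*+\mathbb E[\mathrm{Regret}(T)])$.*

*Proof.* Let $\Phi_1(W)=-\log\det W$ and $\Phi_2(W)=\mathrm{Tr}[(I-W)\log(I-W)]$. Let $D_1,D_2$ be their Bregman divergences and put $D=D_1+D_2$. The gradient of $\Phi=\Phi_1+\Phi_2$ is $-f(W)-I$, so $\nabla\Phi(W_{t+1})-\nabla\Phi(W_t)+\eta G_t$ is a multiple of $I$. For any $0<U<I$ of trace $d-r$, the three-point identity for Bregman divergences gives
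$$\eta\,\mathrm{Tr}\,G_t(W_t-U)=D(U,W_t)-D(U,W_{t+1})+Z_t,\tag{3}$$
where $Z_t=\eta\,\mathrm{Tr}\,G_t(W_t-W_{t+1})-D(W_{t+1},W_t)$.

We first bound $Z_t$. Condition on the history, drop the index $t$, and write $W'=W_{t+1}$ and $p=\mathrm{Tr}(W\rho_t)$. Let $Q$ be the spectral projector of $W$ for eigenvalues above $1/2$. Since $\mathrm{Tr}(I-W)=r$, the rank of $I-Q$ is at most $2r$. Split $G=G'+G''$, where
$$G'=W^{-1/2}H'W^{-1/2},\quad H'=H-QHQ,\qquad G''=YHY,\quad Y=QW^{-1/2}.$$
We have $Y^2\le2I$, so both $\eta H'$ and $\eta G''$ have norm at most $2d\eta\le1/2$.

For the first part put $X=W^{-1/2}W'W^{-1/2}$. Then
$$\begin{aligned}\eta\,\mathrm{Tr}\,G'(W-W')-D_1(W',W)&=\eta\,\mathrm{Tr}H'-\mathrm{Tr}[(I+\eta H')X]+d+\log\det X\\&\le\mathrm{Tr}[\eta H'-\log(I+\eta H')]\le\eta^2\|H'\|_2^2.\end{aligned}$$
Here we maximized over $X>0$ and used $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Moreover $\|H'\|_2^2\le2\,\mathrm{Tr}[(I-Q)H^2]$, whose mean is at most $8drp$ by Lemma 6.

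For the second part put $N=I-W$ and $N'=I-W'$, so that $D_2(W',W)=\mathrm{Tr}[N'(\log N'-\log N)-N'+N]$. Maximizing over $N'>0$ gives
$$\begin{aligned}\eta\,\mathrm{Tr}\,G''(N'-N)-D_2(W',W)&\le\mathrm{Tr}\,e^{\log N+\eta G''}-\mathrm{Tr}N-\eta\,\mathrm{Tr}(NG'')\\&\le\eta^2\,\mathrm{Tr}\big(N(G'')^2\big).\end{aligned}$$
The last step uses the Golden–Thompson inequality and $e^x\le1+x+x^2$ for $|x|\le1$. Since $(G'')^2\le2YH^2Y$, Lemma 6 gives $\mathbb E[(G'')^2]\le8dpI$. As $\mathrm{Tr}N=r$, the two parts together yield
$$\mathbb E[Z_t\mid\text{history}]\le16\eta^2dr\,p=\tfrac12\eta\gamma\,p.\tag{4}$$

Now let $P$ attain $L^*$. We have $W_1=(1-r/d)I$, and we choose $U=(1-1/T)(I-P)+W_1/T$. Then $\sum_t\mathbb E\,\mathrm{Tr}(U\rho_t)\le L^*+1$. Comparing eigenvalues gives $\Phi_1(U)-\Phi_1(W_1)\le r\log T$. Also $\Phi_2(U)\le0$ and $\Phi_2(W_1)=-r\log(d/r)$. Because $\nabla\Phi(W_1)$ is a multiple of $I$,
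$$D(U,W_1)=\Phi(U)-\Phi(W_1)\le r\log(dT/r).$$

By induction, each $W_t$ ranges over a compact subset of $\{0<W<I\}$, so all the terms in (3) are bounded. Sum (3) over $t$, and use (4) and $\mathbb E[G_t\mid\text{history}]=\rho_t$:
$$\Big(1-\frac\gamma2\Big)\sum_t\mathbb E\,\mathrm{Tr}(W_t\rho_t)\le L^*+1+\frac r\eta\log\frac{dT}r.$$
The regret bound follows from $(1-\gamma/2)^{-1}\le1+\gamma\le2$. The disturbance bound follows from Lemma 6. ∎

## V. Algorithm for mixed state tomography

In this section $\rho$ has rank at most $r$, and $0<\varepsilon\le1/2$.

### A. Learning the state up to a constant factor

We need the concentration argument of [20], with the click probability made explicit.

**Lemma 8.** *Let $\bar H$ be the average of $n$ independent samples of $H$ in Lemma 6. For $x>0$,*
$$\Pr\big[\|\bar H-\mathbb EH\|\ge x\big]\le2\cdot81^d\exp\Big(-\frac{nx^2}{64p+8x}\Big).$$

*Proof.* Fix a unit vector $v$. Diagonalizing $B=W^{1/2}\rho W^{1/2}$ and applying Hölder's inequality gives
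$$d\int\langle u|B|u\rangle(d+1)^k|\langle v|u\rangle|^{2k}du\le pd(d+1)^k\int|\langle v|u\rangle|^{2k+2}du\le p\,(k+1)!,$$
since the last integral equals $(k+1)!/(d(d+1)\cdots(d+k))$. Thus $\mathbb E|\langle v|H|v\rangle|^k\le p((k+1)!+1)\le p\,2^kk!$ for $k\ge2$.

Bernstein's inequality [21, Sec. 2.8], with variance factor $8p$ and scale $2$, bounds the probability that $\langle v|\bar H|v\rangle$ deviates by $x/2$ by $2\exp(-nx^2/(64p+8x))$. Take a union bound over a $1/4$-net of the sphere with at most $9^{2d}$ points. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on this net. ∎

Put $J=\lceil\log_2(64/\varepsilon)\rceil$, $\delta_j=2^{-j}/r$ and $T_j=C(d+J-j)r^22^j$, where $C$ is a large universal integer.

> **Algorithm 2.** Set $W_0=I$. For $j=0,\dots,J$:
>
> 1. Apply the filter $W_j$ to $T_j$ copies, and let $\bar H_j$ be the average estimator.
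> 2. Set $A_j=W_j^{-1/2}\bar H_jW_j^{-1/2}+\delta_j$. Abort unless $A_j\ge\delta_j/2$.
> 3. Set $W_{j+1}=\frac12\delta_jA_j^{-1}$. Abort unless $W_{j+1}\le3W_j$.
>
> Output $A=A_J$ and the projector $P$ onto $r$ leading eigenvectors of $A$.

**Lemma 9.** *Algorithm 2 uses $O(dr^2/\varepsilon)$ copies and has expected disturbance $O(r^2(d+J)J)$. With probability at least $9/10$ it does not abort and, for $\delta=\delta_J$,*
$$\tfrac12(\rho+\delta)\le A\le\tfrac32(\rho+\delta),\qquad\mathrm{Tr}\big((I-P)\rho\big)\le3r\delta.\tag{5}$$

*Proof.* The number of copies is $\sum_jT_j=O(dr^22^J)$. Let $E_j$ be the event that $\|\bar H_j-W_j^{1/2}\rho W_j^{1/2}\|\le\delta_j/6$. We claim that if $E_0,\dots,E_{j-1}$ hold, then batch $j$ is run and
$$\tfrac13\delta_j(\rho+\delta_j)^{-1}\le W_j\le I,\qquad\mathrm{Tr}(W_j\rho)\le2^{1-j}.\tag{6}$$
This is clear for $j=0$. Given (6) and $E_j$, the matrix $A_j-\rho-\delta_j$ lies between $\pm\frac16\delta_jW_j^{-1}$, and hence between $\pm\frac12(\rho+\delta_j)$. It follows that $A_j\ge\delta_j/2$ and
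$$\tfrac13\delta_j(\rho+\delta_j)^{-1}\le W_{j+1}\le\delta_j(\rho+\delta_j)^{-1}\le3W_j.$$
So the algorithm does not abort, and $\mathrm{Tr}(W_{j+1}\rho)\le r\delta_j=2^{-j}$. Since $\delta/(\lambda+\delta)$ is nondecreasing in $\delta$ for $\lambda\ge0$, we obtain (6) for $j+1$.

By (6) and Lemma 8, the probability that $E_j$ is the first event to fail is at most
$$2\cdot81^de^{-C(d+J-j)/4680}\le6^{-(J-j)}/20$$
for large $C$. These probabilities sum to less than $1/10$, which proves the first part of (5).

That part implies that all but the $r$ largest eigenvalues of $A$ are at most $3\delta/2$. Hence $I-P\le\frac32\delta A^{-1}\le3\delta(\rho+\delta)^{-1}$, which gives the second part.

It remains to count clicks. When all earlier events hold, batch $j$ has at most $b_j=2^{1-j}T_j$ clicks in expectation. If $E_j$ is the first to fail, any later batch $i$ that is run has $W_i\le3^{i-j}W_j$ and $T_i\le2^{i-j}T_j$. These batches then contribute at most $2\cdot6^{J-j}b_j$ expected clicks. Weighting by the failure probabilities, the expected total is at most $2\sum_jb_j=O(r^2(d+J)J)$. Lemma 6 converts this into the disturbance bound. ∎

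### B. Learning inside the support

**Theorem 10.** *There is a policy that outputs a state $\hat\rho$ with $1-F(\rho,\hat\rho)\le\varepsilon$ with probability at least $4/5$. It uses $O(dr^2/\varepsilon)$ copies and $O(\log(1/\varepsilon))$ rounds, and its expected disturbance is $O(r^3/\varepsilon+dr^2\log(1/\varepsilon))$.*

*Proof.* Run Algorithm 2, and output any state if it aborts. Let $e_1,\dots,e_r$ be the leading eigenvectors of $A$, with eigenvalues $a_i>0$. Measure $n=\lceil240r^3/\varepsilon\rceil$ further copies with the POVM whose elements are $I-P$, the operators $e_ie_i^\dagger/r$, and
$$\frac1{4r}(e_i+\omega e_j)(e_i+\omega e_j)^\dagger,\qquad i<j,\quad\omega^4=1.$$
Each of these copies contributes at most one to the disturbance. The resource bounds follow from Lemma 9 and $J^2=O(1/\varepsilon)$.

Assume (5), and regard $\tau=P\rho P$ as an $r\times r$ matrix. Record the value $r$ in entry $(i,i)$ on outcome $i$, and the value $r\bar\omega$ in entry $(i,j)$ on outcome $(i,j,\omega)$. Averaging gives an unbiased Hermitian estimator $\hat\tau$ with
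$$\mathbb E|\hat\tau_{ij}-\tau_{ij}|^2\le r(\tau_{ii}+\tau_{jj})/n\le2r(a_i+a_j)/n.$$
In the Euclidean norm $\|X\|_A^2=\sum_{i,j}|X_{ij}|^2/(a_i+a_j)$ we therefore have $\mathbb E\|\hat\tau-\tau\|_A^2\le2r^3/n$. Let $\tilde\tau$ be the positive semidefinite matrix nearest to $\hat\tau$ in this norm. Projection onto a convex set is a contraction, so Markov's inequality gives $\|\tilde\tau-\tau\|_A^2\le\varepsilon/12$ with probability at least $9/10$.

To pass to the Bures distance, put $X=\tau+\delta P$ and $Y=\tilde\tau+\delta P$, and work in the range of $P$. The matrix $G=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}$ is positive and satisfies $Y=GXG$. Let $Z=G-I$ and $b^2=\mathrm{Tr}(XZ^2)$, so that $d_B(X,Y)\le b$. We use in turn $Z\ge-I$, the Cauchy–Schwarz inequality and $PAP\le\frac32X$:
$$b^2\le\mathrm{Tr}\,X(2Z^2+Z^3)=\mathrm{Tr}\,Z(Y-X)\le\sqrt{2\,\mathrm{Tr}(AZ^2)}\,\|Y-X\|_A\le\sqrt3\,b\,\|\tilde\tau-\tau\|_A.$$
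Hence $d_B(X,Y)\le\sqrt\varepsilon/2$.

By (5), $d_B(\rho,\tau)\le\|(I-P)\sqrt\rho\|_2\le\sqrt{3r\delta}$. Both $d_B(\tau,X)$ and $d_B(Y,\tilde\tau)$ are at most $\sqrt{r\delta}$. As $r\delta\le\varepsilon/64$, the triangle inequality gives $d_B(\rho,\tilde\tau)\le\sqrt\varepsilon$. In particular $y=\mathrm{Tr}\,\tilde\tau>0$. For $\hat\rho=\tilde\tau/y$ we conclude that
$$\varepsilon\ge1+y-2\sqrt{yF(\rho,\hat\rho)}\ge1-F(\rho,\hat\rho).\qquad∎$$

**Corollary 11.** *For $r<d$, a rank-$r$ projector $\hat P$ with $\mathrm{Tr}((I-\hat P)\rho)\le\varepsilon$ can be found with probability at least $2/3$ and expected disturbance $O(dr^2\log(1/\varepsilon))$.*

*Proof.* If $\log(1/\varepsilon)\le d$, use Lemma 9. Otherwise run Algorithm 1 with $\gamma=1$ for $T=\lceil C'dr^2\varepsilon^{-1}\log(d/\varepsilon)\rceil$ steps. Pick a uniformly random step $t$, and draw $\hat P$ from the mixture $I-W_t=\sum_iq_iP_i$. For large $C'$, Theorem 7 with $L^*=0$ gives $\mathbb E\,\mathrm{Tr}((I-\hat P)\rho)\le\varepsilon/3$, and Markov's inequality applies. The disturbance is $O(dr^2\log(d/\varepsilon))$, and in this case $\log d\le\log(1/\varepsilon)$. ∎

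## VI. Lower bounds on disturbance and regret

### A. The Fisher matrix of the posterior

Identify $\mathbb C^n$, for $n\le d$, with the first $n$ coordinates of $\mathbb C^d$. Let $V\in\mathbb C^{n\times s}$ have density $\pi^{-N}e^{-\|V\|_2^2}$, where $N=ns\ge2$, and put
$$\sigma=VV^\dagger/\|V\|_2^2.$$
We consider sources that, given $V$, emit independent systems in the states $(1-\theta_t)\rho_0+\theta_t\sigma$, with $\rho_0$ and $\theta_t\in[0,1]$ known.

Let $\nabla=\partial/\partial\bar V$ be the $n\times s$ matrix of Wirtinger derivatives. For a Kraus operator $K$, let $p=p(V)$ be its probability and let $x=\mathrm{Tr}(K\sigma K^\dagger)$. With $\Pi$ the projection onto $\mathbb C^n$,
$$\nabla p=\theta_t\,\Pi(K^\dagger K-x)V/\|V\|_2^2.\tag{7}$$

Given a history, let $q$ be the posterior density of $V$, and define
$$S=-\nabla\log q,\qquad M=\mathbb E_q[SS^\dagger],\qquad\bar\sigma=\mathbb E_q[\sigma].$$
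The matrix $M$ is $n\times n$, and initially $M=sI$. All likelihoods depend only on $V/\|V\|_2$. Under every posterior the norm is therefore independent of the direction and keeps its prior law, so
$$\mathbb E_q\|V\|_2^2=N,\qquad\mathbb E_q\|V\|_2^{-2}=1/(N-1)\le2/N.\tag{8}$$

Each $\sqrt p$ is bounded and locally Lipschitz away from the origin, with gradient $O(1/\|V\|_2)$. Hence $\sqrt q$ belongs to the Sobolev space $H^1(\mathbb R^{2N})$ and has Gaussian decay. This justifies the analytic steps below.

**Lemma 12.** *The following hold for every policy.*

*(a) $M$ is invertible and $M^{-1}\le(N/s^2)\,\bar\sigma$.*

*(b) If a batch of instruments changes $M$ into $M'$, then, conditionally on the preceding history,*
$$\mathbb E[M']=M+\Gamma,\qquad\Gamma=\sum_K\mathbb E_q\big[\nabla p\,(\nabla p)^\dagger/p\big],$$
*where the sum runs over all Kraus operators of all instruments in the batch.*

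*(c) The mutual information $\mathcal I$ between $V$ and the history is at most $s\,\mathbb E\log\det(M/s)$.*

*Proof.* (a) Integration by parts gives
$$\mathbb E_q[VS^\dagger]_{ij}=-\sum_k\int V_{ik}\,\frac{\partial q}{\partial V_{jk}}=s\,\delta_{ij}.$$
If $Mw=0$, then $S^\dagger w=0$ almost surely, and so $w=0$. Expanding $\mathbb E_q[(V-sM^{-1}S)(V-sM^{-1}S)^\dagger]\ge0$ gives $s^2M^{-1}\le\mathbb E_q[VV^\dagger]=N\bar\sigma$.

(b) The new score is $S$ minus one term $\nabla p/p$ for each observed outcome. Given $V$, these terms are independent. Each has mean zero, because the probabilities of an instrument sum to one and $\nabla p=0$ wherever $p=0$. All cross terms therefore vanish.

(c) Stam's inequality [22] states that a density $q$ on $\mathbb R^m$ with differential entropy $h$ satisfies $e^{2h/m}\,\mathbb E_q|\mathrm{grad}\log q|^2\ge2\pi em$. In our normalization this reads $h\ge N\log(\pi eN/\mathrm{Tr}M)$.

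Apply it to $M^{1/2}V$. This variable has entropy $h+s\log\det M$ and score $M^{-1/2}S$, so its Fisher matrix is the identity on $\mathbb C^n$. We obtain
$$h\ge N\log(\pi e)-s\log\det(M/s).$$
The prior has entropy $N\log(\pi e)$, and averaging over histories gives the claim. ∎

### B. Information per unit of disturbance

We now mix $\sigma$ with a known pure state. Its role is to tie the minimizer $z$ in (2) to a number that does not depend on $V$.

**Theorem 13.** *Run a policy with $R$ rounds on copies of $\rho=\frac12(|0\rangle\langle0|+\sigma)$, where $|0\rangle\in\mathbb C^n$ is a fixed unit vector. Let $\mathsf D$ be its expected disturbance, averaged over $V$. Then*
$$\mathcal I\le nsR\log\Big(1+\frac{32\,\mathsf D}{ns^2R}\Big)\le\frac{32\,\mathsf D}{s}.$$

*Proof.* Condition on the history at the start of a batch, and fix one Kraus operator $K$ of that batch. Define
$$c=\langle0|K|0\rangle,\qquad\Lambda=K-c,\qquad\ell=\|\Lambda\sqrt\sigma\|_2,\qquad\bar\ell=\|\Lambda\sqrt{\bar\sigma}\|_2.$$
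Since $\Lambda$ does not depend on $V$, we have $\bar\ell^{\,2}=\mathbb E_q[\ell^2]$.

For any $z$, the inequality $|z-c|\le\|(K-z)|0\rangle\|$ gives $\ell\le\|(K-z)\sqrt\sigma\|_2+\|(K-z)|0\rangle\|$. Squaring and using (2), we get
$$\ell^2\le4\Delta(K,\rho).\tag{9}$$

Next we bound the gradient (7). We have $p\ge(|c|^2+x)/2$, and the triangle inequality gives $\big|\sqrt x-|c|\big|\le\ell$. Decompose
$$(K^\dagger K-x)V=\Lambda^\dagger KV+\bar c\,\Lambda V+(|c|^2-x)V.$$
Multiply by $\sqrt{\bar\sigma}$, which is supported on $\mathbb C^n$ and has norm at most one. Bounding the three terms separately gives
$$\frac{\|\sqrt{\bar\sigma}(K^\dagger K-x)V\|_2}{\|V\|_2}\le\bar\ell\sqrt x+|c|\ell+(|c|+\sqrt x)\ell=\sqrt x\,(\bar\ell+\ell)+2|c|\ell.$$
By Cauchy–Schwarz, the square of the right side is at most $(x+|c|^2)((\bar\ell+\ell)^2+4\ell^2)\le4p(\bar\ell^{\,2}+3\ell^2)$. With $\theta_t=1/2$ in (7), this yields
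$$\frac{\|\sqrt{\bar\sigma}\,\nabla p\|_2^2}{p}\le\frac{\bar\ell^{\,2}+3\ell^2}{\|V\|_2^2}.$$
By (8), (9) and the independence of norm and direction, the posterior mean of this quantity is at most $32\,\mathbb E_q\Delta(K,\rho)/N$.

Let $\mathsf d$ be the conditional expected disturbance of the batch. Summing over $K$ and applying Lemma 12(a), we obtain
$$\mathrm{Tr}(M^{-1}\Gamma)\le\frac N{s^2}\mathrm{Tr}(\bar\sigma\Gamma)\le\frac{32\,\mathsf d}{s^2}.$$
Lemma 12(b), concavity of $\log\det$ and the arithmetic–geometric mean inequality now give
$$\mathbb E[\log\det M']-\log\det M\le\log\det(I+M^{-1/2}\Gamma M^{-1/2})\le n\log\Big(1+\frac{32\,\mathsf d}{ns^2}\Big).$$
Sum over the $R$ batches, starting from $M=sI$, and apply Jensen's inequality over histories and batches. Lemma 12(c) completes the proof. ∎

### C. Disturbance lower bounds

We use Fano's inequality in the following form. Suppose that an event has probability $a$ under the joint law of $V$ and the history, and probability at most $b$ under the product of the marginals. Data processing then gives
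$$\mathcal I\ge a\log(1/b)-\log2.\tag{10}$$
Below, $\varepsilon_0>0$ denotes a sufficiently small universal constant.

**Theorem 14.** *Let $2\le r\le d/2$ and $\varepsilon\le\varepsilon_0$. Suppose that, for every $\rho$ of rank at most $r$, a policy with $R$ rounds outputs a rank-$r$ projector $\hat P$ that satisfies $\mathrm{Tr}((I-\hat P)\rho)\le\varepsilon$ with probability at least $2/3$. Then on some such state its expected disturbance is at least*
$$\frac{d(r-1)^2R}{32}\big(\varepsilon^{-1/(4R)}-1\big)\ge\frac{d(r-1)^2}{128}\log\frac1\varepsilon.$$

*Proof.* Take $n=d$ and $s=r-1$ in Theorem 13, so that $\rho$ has rank at most $r$. Success implies $\mathrm{Tr}((I-\hat P)\sigma)\le2\varepsilon$.

When $\hat P$ is independent of $V$, this trace has the Beta distribution with parameters $k=s(d-r)$ and $k'=sr\le k$. That is the law of the $k$-th smallest of $k+k'-1$ independent uniform variables. It is at most $2\varepsilon$ with probability at most
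$$\binom{k+k'-1}{k}(2\varepsilon)^k\le(8\varepsilon)^k\le(8\varepsilon)^{ds/2}.$$
By (10), $\mathcal I\ge\frac{ds}3\log\frac1{8\varepsilon}-\log2\ge\frac{ds}4\log\frac1\varepsilon$. Compare this with Theorem 13 and solve for $\mathsf D$. ∎

The other term of Theorem 1 requires a small-ball estimate.

**Lemma 15.** *Let $X$ be an $m\times m$ standard complex Gaussian matrix. For every matrix $B$ and $0<\alpha\le1/4$,*
$$\Pr\big[\|X-B\|_1\le\alpha m^{3/2}\big]\le(4\alpha)^{m^2}.$$

*Proof.* Let $\xi_j$ be the distance of the $j$-th column of $X-B$ from the span of the preceding columns. These are the diagonal entries in its QR decomposition, so $\|X-B\|_1\ge\sum_j\xi_j$.

Given the preceding columns, $\xi_j$ is the norm of a shifted standard Gaussian vector in $\mathbb C^k$, where $k=m-j+1$. The density of that vector is at most $\pi^{-k}$. Hence the conditional mean of $e^{-\lambda\xi_j}$ is at most
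$$\pi^{-k}\int_{\mathbb C^k}e^{-\lambda|z|}dz=\frac{(2k)!}{k!\,\lambda^{2k}}\le\Big(\frac{2m}{\lambda^2}\Big)^k.$$
With $\lambda=\sqrt m/\alpha$, Markov's inequality bounds the probability by $e^{m^2}(2\alpha^2)^{m(m+1)/2}\le(4\alpha)^{m^2}$. ∎

**Theorem 16.** *Let $2\le r\le d$ and $\varepsilon\le\varepsilon_0$. Suppose that a policy learns every state of rank at most $r$ to infidelity $\varepsilon$ with probability at least $2/3$. Then its worst-case expected disturbance is $\Omega(r^3/\varepsilon+dr^2\log(1/\varepsilon))$.*

*Proof.* We start with the first term. Put
$$m=\lfloor r/2\rfloor,\qquad n=2m,\qquad\alpha=e^{-4}/4,\qquad s=\lfloor(\alpha/224)^2m/\varepsilon\rfloor.$$
The state of Theorem 13 has rank at most $n\le r$, however large $s$ is. Let $\hat\sigma$ be the compression of $2\hat\rho-|0\rangle\langle0|$ to $\mathbb C^n$. Success implies $\|\hat\sigma-\sigma\|_1\le4\sqrt\varepsilon$.

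Split $V$ into blocks $V_1,V_2$ of $m$ rows each, and split $\sigma$ and $\hat\sigma$ accordingly. For a unit vector $v$, the variable $\|V_i^\dagger v\|^2$ is a sum of $s$ independent standard exponentials. Bernstein's inequality and the net used in Lemma 8 show that
$$\tfrac34s\le V_iV_i^\dagger\le\tfrac54s\qquad(i=1,2)\tag{11}$$
except with probability $4\cdot81^me^{-\Omega(s)}$. This is below $1/6$ when $\varepsilon_0$ is small. The event $E$ that (11) holds and the policy succeeds thus has probability at least $1/2$.

On $E$ we have $\|V\|_2^2\le3ms$, so $\tau=\mathrm{Tr}\,\sigma_{22}\ge1/4$ and $\hat\tau=\mathrm{Tr}\,\hat\sigma_{22}\ge1/8$. Furthermore,
$$\|\hat\tau\sigma_{12}-\tau\hat\sigma_{12}\|_1\le|\hat\tau-\tau|\,\|\sigma_{12}\|_1+\tau\|\sigma_{12}-\hat\sigma_{12}\|_1\le8\sqrt\varepsilon.$$
Multiply the matrix on the left by $\|V\|_2^2/\hat\tau$, and then from the right by $(V_2V_2^\dagger)^{-1/2}$. The result is $X-B$, where
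$$X=V_1V_2^\dagger(V_2V_2^\dagger)^{-1/2},\qquad B=\frac{\|V_2\|_2^2}{\hat\tau}\,\hat\sigma_{12}(V_2V_2^\dagger)^{-1/2}.$$
Consequently, on $E$,
$$\|X-B\|_1\le\frac{8\sqrt\varepsilon\cdot24ms}{\sqrt{3s/4}}\le224\,m\sqrt{\varepsilon s}\le\alpha m^{3/2}.$$

Under the product law, condition on $V_2$ and the history. Then $B$ is fixed, and $X$ is standard Gaussian because $V_2^\dagger(V_2V_2^\dagger)^{-1/2}$ is an isometry. By Lemma 15, $E$ has probability at most $e^{-4m^2}$ under this law. Inequality (10) gives $\mathcal I\ge2m^2-\log2\ge m^2$, and Theorem 13 yields
$$\mathsf D\ge sm^2/32=\Omega(r^3/\varepsilon).$$

If $r>d/2$, this bound dominates the second term. If $r\le d/2$, let $\hat P$ project onto $r$ leading eigenvectors of $\hat\rho$, and let $P$ be a rank-$r$ projector with $P\rho=\rho$. On success,
$$\mathrm{Tr}\big((I-\hat P)\rho\big)\le\mathrm{Tr}\big((I-\hat P)\hat\rho\big)+\sqrt\varepsilon\le\mathrm{Tr}\big((I-P)\hat\rho\big)+\sqrt\varepsilon\le2\sqrt\varepsilon.$$
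Theorem 14 with accuracy $2\sqrt\varepsilon$ gives the second term. The larger of the two lower bounds is at least half their sum. ∎

### D. Regret lower bound

**Theorem 17.** *Let $1\le r\le d/2$, and fix a rank-$r$ policy. There is a stream with $L^*=0$ on which*
$$\mathbb E[\mathrm{Regret}(T)]\ge\frac{dr^2}{16}\log\Big(1+\frac{4T}{dr^2}\Big).$$
*For every integer $L$ with $dr^2\le L\le T$, there is a stream with $L^*\le L$ on which $\mathbb E[\mathrm{Regret}(T)]\ge\frac1{16}\sqrt{L\,dr^2}$.*

*Proof.* Take $n=d$ and $s=r$. Let the source emit $(1-\theta)I/d+\theta\sigma$, with $\theta=1$ or $\theta\le1/2$. Since $\mathrm{Tr}\,W_t=d-r$, the excess loss at step $t$ over the support projector of $\sigma$ is $\theta\,\mathrm{Tr}(W_t\sigma)\ge0$.

The matrix $(K^\dagger K-x)V$ is the component of $K^\dagger KV$ orthogonal to $V$. Thus (7) gives $\|\nabla p\|_2^2\le\theta^2\|K\|_2^2\,x/\|V\|_2^2$. If $\theta=1$, we use $p=x$ and $\sum_K\|K\|_2^2=d$. If $\theta\le1/2$, we use $p\ge\|K\|_2^2/(2d)$ and $\sum_Kx=1$. In both cases,
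$$\sum_K\|\nabla p\|_2^2/p\le2\theta^2d/\|V\|_2^2.$$
By Lemma 12(b) and (8), the Fisher matrix after $t$ steps satisfies $\mathbb E\,\mathrm{Tr}M\le N+4\theta^2dt/N$.

Cauchy–Schwarz gives $(\mathrm{Tr}\,W_{t+1})^2\le\mathrm{Tr}(W_{t+1}M^{-1})\,\mathrm{Tr}M$. With Lemma 12(a), Jensen's inequality and $N=dr$, we obtain
$$\mathbb E\,\mathrm{Tr}(W_{t+1}\sigma)\ge\frac{r^2(d-r)^2}{N\,\mathbb E\,\mathrm{Tr}M}\ge\frac{1}{4\big(1+4\theta^2t/(dr^2)\big)}.$$

For the first claim take $\theta=1$ and sum over $0\le t<T$. For the second take $\theta=\sqrt{dr^2/(4L)}$ during the first $L$ steps, and emit $\sigma$ afterwards. Then $L^*\le L$, and the average regret is at least $\theta L/8$. In each case some value of $V$ attains at least the average. ∎

## References

[1] J. Lumbreras, M. Terekhov and M. Tomamichel, *Learning pure quantum states (almost) without regret*, arXiv:2406.18370.

[2] J. Lumbreras and M. Tomamichel, *Learning pure quantum states in any dimension (almost) without regret*, arXiv:2605.09019.

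[3] S. Senge, *LAIF: Autoresearch for the rest of us*, arXiv:2612.01141, Sec. 10.30.23.

[4] D. Yuan and G. Shi, *Decoherence turns logarithmic regret into square-root regret in online quantum control*, arXiv:2612.36079.

[5] C. H. Bennett, A. W. Harrow and S. Lloyd, *Universal quantum data compression via gentle tomography*, arXiv:quant-ph/0403078.

[6] S. Aaronson and G. N. Rothblum, *Gentle measurement of quantum states and differential privacy*, arXiv:1904.08747.

[7] C. Butucea, J. Johannes and H. Stein, *Sample-optimal learning of quantum states using gentle measurements*, arXiv:2505.24587; *Optimal estimation of high-dimensional quantum states using locally gentle measurements*, arXiv:2607.24491.

[8] B. Schumacher, *Sending entanglement through noisy quantum channels*, Phys. Rev. A 54, 2614 (1996).

[9] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514.

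[10] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).

[11] S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum 8, 1381 (2024).

[12] J. H. Jenne and D. R. M. Arvidsson-Shukur, *Unbounded and lossless compression of multiparameter quantum information*, Phys. Rev. A 106, 042404 (2022).

[13] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford, *Single pass spectral sparsification in dynamic streams*, FOCS (2014).

[14] M. K. Warmuth and D. Kuzmin, *Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension*, J. Mach. Learn. Res. 9, 2287 (2008).

[15] W. Kotłowski and G. Neu, *Bandit principal component analysis*, COLT (2019).

[16] M. Blanchard, D. Ostrovskii and A. Saha, *Bandit PCA with minimax optimal regret*, arXiv:2607.10936.

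[17] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos, *Learning in games: robustness of fast convergence*, NeurIPS (2016).

[18] J. Zimmert, H. Luo and C.-Y. Wei, *Beating stochastic and adversarial semi-bandits optimally and simultaneously*, ICML (2019).

[19] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.

[20] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, J. Phys. A 53, 204001 (2020).

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).

[22] A. J. Stam, *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Inf. Control 2, 101 (1959).
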